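\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Capacity of\\ Private Linear Function Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private function retrieval (PFR), a user downloads a linear combination of $K$ independent uniform files, replicated on $N$ non-colluding servers, without revealing the coefficients to any one server. Mirmohseni and Maddah-Ali showed that for two servers and binary coefficients the capacity is $\frac12(1-2^{-K})^{-1}$. We give a short, self-contained proof. The scheme is a single formula: each query is a uniform string of $K$ bits, and the user decodes by adding the two answers. The converse is the argument of Sun and Jafar, condensed into one recursion. Separately, we give a short proof of Sun and Jafar's more general theorem that the capacity is $(1+1/N+\dots+1/N^{K-1})^{-1}$ for all $N\ge2$ and all finite coefficient fields. There, one wedge product replaces their index and sign assignments, and $N^{K-1}$ segments per file suffice.
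\end{abstract}

\begin{IEEEkeywords}
Private function retrieval, private computation, private information retrieval, capacity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A user who computes on remotely stored data may need to hide the computation even when the data are public. The private function retrieval (PFR) problem, also called private computation, asks for the download cost of doing so when the computation is linear \cite{MM,SJPC}. There are $N$ non-colluding servers with the same $K$ files. The user wants one linear combination of the files, and no single server may learn anything about its coefficients.

When the combination is just one of the files, this is private information retrieval (PIR) \cite{CGKS}. Sun and Jafar \cite{SJPIR} found the capacity of PIR to be
\begin{equation}\label{eq:CNK}
C_{N,K}=\Big(1+\frac1N+\dots+\frac1{N^{K-1}}\Big)^{-1}.
\end{equation}
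Mirmohseni and Maddah-Ali \cite{MM} proved that PFR with two servers and binary coefficients has the same capacity $C_{2,K}$. Their scheme has two phases and six families of requests, which are hidden by permuting the file segments and shuffling the requests. Independently, Sun and Jafar \cite{SJPC} treated $N=K=2$, and they then proved that the PFR capacity is $C_{N,K}$ in general. Their scheme treats every candidate function as a message, assigns indices and (in odd characteristic) signs to the requested symbols, and removes the requests that become redundant. Both papers quote the converse from \cite{SJPIR}. Later extensions, to coded storage \cite{OLRK} and to several functions at once \cite{GWJ}, build on constructions of the second kind.

Our main purpose is to give a simpler proof of the theorem of \cite{MM}, with the converse included. We label the file segments by the vectors of $GF(2)^K$. A query is one such vector, and the server adds it to each label to get the coefficients for that segment. Correctness is then one identity, and privacy is the fact that a translate of a uniform vector is uniform. The converse uses only basic properties of entropy and Fano's inequality.

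We also give a short scheme for any $N\ge2$ and any finite field. It is not needed for the binary theorem. Both schemes draw on earlier ideas, notably those of \cite{CGKS,MM,TSC,SJPC}, and the remarks in Section~\ref{sec:main} say what is taken from where.

Section~\ref{sec:problem} fixes the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:binary} and~\ref{sec:converse} contain the whole proof of the binary theorem. Section~\ref{sec:general} gives the general scheme.

\section{Problem Setting}\label{sec:problem}

We use the model of \cite{MM}. Let $\F=GF(p^F)$, and let $GF(q)$ be a subfield of $\F$. Each of $N\ge2$ servers stores $K\ge1$ independent files $W_1,\dots,W_K$, each uniform on $\F^L$. The $t$-th segments of the files form the \emph{layer} $\W[t]=(W_1[t],\dots,W_K[t])^T$. The user has a nonzero vector $\vv\in GF(q)^K$ and wants
\[
M=\sum_{k=1}^K v_kW_k=\big(\vv^T\W[t]\big)_{t=1}^L .
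\]
The case of \emph{binary coefficients} is $p=q=2$, with $F$ arbitrary. We write $W_{1:k}=(W_1,\dots,W_k)$, denote the unit vectors by $\ve_1,\dots,\ve_K$, and take logarithms to the base $|\F|$.

The user draws queries $Q=(Q_1,\dots,Q_N)$, independently of the files, from a distribution that depends on $\vv$. Server $n$ returns an answer $A_n$, which is a function of $Q_n$ and the files. It is a $p$-ary string whose length is determined by $Q_n$.\footnote{Lengths that also depend on the files give the same capacity. The bound $h_0\le D$ in Section~\ref{sec:converse} becomes $h_0\le D+N\log(DF+1)$, and the extra term does not affect the limit.} From $\vv$, $Q$ and $A=(A_1,\dots,A_N)$ the user estimates $M$. Let $P_e$ be the largest error probability over all $\vv$. The \emph{privacy} constraint is that, for every $n$,
\begin{equation}\label{eq:privacy}
\text{the distribution of }(Q_n,A_n,W_{1:K})\text{ does not depend on }\vv .
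\end{equation}
If a server answers by a rule that does not involve $\vv$, then \eqref{eq:privacy} holds as soon as the distribution of $Q_n$ does not depend on $\vv$.

\begin{definition}
An $(L,D)$ scheme, where $D$ is an integer, is a private scheme whose answers never total more than $DF$ $p$-ary digits, that is, $D$ segments. A rate $R$ is achievable if some sequence of $(L,D)$ schemes has $L\to\infty$, $P_e\to0$ and $\liminf L/D\ge R$. The capacity $C$ is the supremum of the achievable rates.
\end{definition}

One $(L,D)$ scheme with $P_e=0$ makes $L/D$ achievable, since its queries can be reused on any number of blocks of $L$ layers. In \cite{MM}, parallel vectors count as the same demand. Our proofs apply with either convention.

\section{Main Results}\label{sec:main}

We begin with the main theorem of \cite{MM}.

\begin{theorem}[Mirmohseni and Maddah-Ali]\label{thm:binary}
With $N=2$ servers, binary coefficients and any number $K$ of files, PFR has capacity
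\[
C=C_{2,K}=\frac12\Big(1-\frac1{2^K}\Big)^{-1}.
\]
\end{theorem}

\begin{remark}
Our scheme has zero error and the same download for every choice of the queries. It uses $2^K$ layers and $K$ random bits, and it uploads $K$ bits to each server. The scheme of \cite{MM} uses a random permutation of $2^{K+1}$ layers and a random order of requests. For the same problem, the scheme of \cite{SJPC} uses a random permutation of $2^{2^K-1}$ layers. Both privacy proofs must match the request patterns of different demands by relabeling the layers. That step disappears here, as do the phases and the special cases in decoding.
\end{remark}

\begin{remark}
Sending a random vector and its translate by a unit vector is the basic PIR scheme of Chor et al.\ \cite{CGKS}. It is also known that PIR capacity can be reached, in expected download, by leaving a zero query unanswered; see Tian, Sun and Chen \cite{TSC}, who also symmetrize such codes using longer files. Pairing two coefficient vectors whose sum is $\vv$ is the mechanism of \cite{MM}. Indeed, up to the order of the layers, the requests in \cite{MM} are two copies of ours. The simplification is to admit the zero vector and to use the vectors as layer labels, so that one translation supplies all the privacy.
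\end{remark}

\begin{remark}
We claim no new idea for the converse. It is the induction of \cite{SJPIR}; see also the entropy form in \cite{OLRK}. We apply it to a sum over the servers that does not depend on the demand. One inequality then does the work of both converse lemmas of \cite{SJPIR}.
\end{remark}

The second result that we reprove is the general capacity theorem of \cite{SJPC}. We obtain it with shorter files.

\begin{theorem}\label{thm:general}
For all $N\ge2$, $K\ge1$ and $GF(q)\subseteq\F$, PFR has capacity $C_{N,K}$. The capacity is attained with zero error by a scheme with
\[
L=N^{K-1},\qquad D=1+N+\dots+N^{K-1}.
\]
\end{theorem}

\begin{remark}
The scheme of \cite{SJPC} uses $N^\mu$ layers for $\mu$ candidate functions, and here $\mu=\frac{q^K-1}{q-1}$. We keep its tree of requests, but grow the tree from one server only, as was done for PIR in \cite{SJlen}. A wedge product on $\F^K$ replaces the index and sign assignments, and no redundant requests arise. Exterior algebra has been used in a similar spirit for regenerating codes \cite{DLW}.
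\end{remark}

\begin{remark}
For $q\ge N$, the general scheme of \cite[Lemma~1]{MM} has rate $(1-\frac1N)\big(1+\frac1{(N-1)\mu^{N-1}}\big)$. Theorem~\ref{thm:general} implies that this rate is achievable, because $C_{N,K}=(1-\frac1N)\big(1+\frac1{N^K-1}\big)$ and $(N-1)\mu\ge N^K-1$ when $q\ge N$.
\end{remark}

\begin{corollary}
With the download counted in whole segments and in the worst case, as in Section~\ref{sec:problem}, a zero-error $(L,D)$ scheme with $L/D=C_{N,K}$ exists if and only if $N^{K-1}$ divides $L$.
\end{corollary}

Sufficiency follows by repeating the scheme of Theorem~\ref{thm:general}. Necessity holds because the fraction $N^{K-1}/(1+N+\dots+N^{K-1})$ is in lowest terms, as observed for PIR in \cite{SJlen}.

\section{Binary PFR Scheme (Achievability Proof of Theorem~\ref{thm:binary})}\label{sec:binary}

Let $L=2^K$, and label the layers, publicly, by the vectors $\vt\in GF(2)^K$.

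\textbf{Queries:} The user draws $\vr$ uniformly from $GF(2)^K$ and sends $Q_1=\vr$ and $Q_2=\vr+\vv$.

\textbf{Answers:} A server that receives $\vu$ returns, in the order of the layers, the $2^K-1$ segments
\begin{equation}\label{eq:answer}
(\vt+\vu)^T\W[\vt],\qquad \vt\ne\vu .
\end{equation}

Table~\ref{tbl:example} lists the answers for $K=2$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Answers for $K=2$, where $\W[\vt]=(a_{\vt},b_{\vt})^T$}
\label{tbl:example}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Query & $\vt=00$ & $\vt=10$ & $\vt=01$ & $\vt=11$\\
\hline\hline
$00$ & & $a_{10}$ & $b_{01}$ & $a_{11}+b_{11}$\\
$10$ & $a_{00}$ & & $a_{01}+b_{01}$ & $b_{11}$\\
$01$ & $b_{00}$ & $a_{10}+b_{10}$ & & $a_{11}$\\
$11$ & $a_{00}+b_{00}$ & $b_{10}$ & $a_{01}$ & \\
\hline
\end{tabular}
\end{table}

\subsection{Proof of correctness}

The term omitted from \eqref{eq:answer} is zero, so the user knows both servers' terms for every $\vt$. In characteristic two, their sum is
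\[
(\vt+\vr)^T\W[\vt]+(\vt+\vr+\vv)^T\W[\vt]=\vv^T\W[\vt].
\]
The download is always $D=2(2^K-1)$, so $L/D=\frac12(1-2^{-K})^{-1}$.

\subsection{Proof of privacy}

For every $\vv$, each of $\vr$ and $\vr+\vv$ is uniform on $GF(2)^K$. \hfill$\square$

\section{Upper Bound (Converse Proof of Theorems~\ref{thm:binary} and~\ref{thm:general})}\label{sec:converse}

Given any $(L,D)$ scheme, put $L'=(1-P_e)L-1$ and
\[
h_k=\sum_{n=1}^N H(A_n\mid Q_n,W_{1:k}),\qquad k=0,\dots,K.
\]
Then $h_0\le D$ and $h_K=0$. By \eqref{eq:privacy}, no $h_k$ depends on the demand. To compare $h_{k-1}$ with $h_k$ we may therefore take $\vv=\ve_k$, which gives
\begin{align}
h_{k-1}&\ge H(A\mid Q,W_{1:k-1})\notag\\
&=I(A;W_k\mid Q,W_{1:k-1})+H(A\mid Q,W_{1:k})\notag\\
&\ge L'+h_k/N.\label{eq:recursion}
\end{align}
The first line holds because entropy is subadditive and conditioning does not increase it. The last line bounds the two terms separately.
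\begin{itemize}
\item The file $W_k$ has entropy $L$ given $(Q,W_{1:k-1})$. By Fano's inequality, it has entropy at most $1+P_eL$ once $A$ is also given. So the first term is at least $L'$.
\item For each $n$, the second term is at least $H(A_n\mid Q,W_{1:k})=H(A_n\mid Q_n,W_{1:k})$. The equality holds because $A_n$ is a function of $Q_n$ and the files, and the files are independent of $Q$. Averaging over $n$ gives $h_k/N$.
\end{itemize}
Applying \eqref{eq:recursion} for $k=1,\dots,K$ yields
\[
D\ge h_0\ge L'\Big(1+\frac1N+\dots+\frac1{N^{K-1}}\Big).
\]
As $L\to\infty$ and $P_e\to0$ we have $L'/L\to1$, so $C\le C_{N,K}$. With $N=2$, this completes the proof of Theorem~\ref{thm:binary}. \hfill$\square$

\section{General PFR Scheme (Achievability Proof of Theorem~\ref{thm:general})}\label{sec:general}

We allow any nonzero $\vv\in\F^K$, which covers all subfields at once. We first fix some notation.

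Let $\Lambda^m$ be the $m$-th exterior power of $\F^K$. It has dimension $\binom Km$, its standard basis consists of the products $\ve_{i_1}\wedge\dots\wedge\ve_{i_m}$ with $i_1<\dots<i_m$, and $\Lambda^0=\F$. The wedge product is bilinear and associative, and vectors satisfy $\vy\wedge\vy=0$ and $\vu\wedge\vy=-\vy\wedge\vu$.

For each $\vv$, let $U=\{\vu\in\F^K:\vv^T\vu=0\}$, and fix a vector $\vy$ with $\vv^T\vy=1$. Then
\begin{equation}\label{eq:ek}
\ve_k=v_k\vy+\vu_k\quad\text{with }\vu_k\in U.
\end{equation}
A basis of $U$ together with $\vy$ is a basis of $\F^K$. Hence the map
\begin{equation}\label{eq:split}
\Lambda^mU\oplus\Lambda^{m-1}U\to\Lambda^m,\qquad (a,b)\mapsto a+\vy\wedge b,
\end{equation}
is an isomorphism, where $\Lambda^{-1}U=0$.

Let $\T$ be the following rooted tree, whose nodes belong to servers. The root has depth $0$ and belongs to server~1. A node of depth less than $K-1$ has $N-1$ children, one belonging to each of the other servers. Thus there are $(N-1)^m$ nodes of depth $m$, for $0\le m\le K-1$. Write $|s|$ for the depth of a node $s$, $s'$ for its parent, and $\T_n$ for the set of nodes of server $n$. When $s$ is the root, any term indexed by $s'$ is zero. Note that
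\[
\sum_{s\in\T}\dim\Lambda^{|s|}U=\sum_{m=0}^{K-1}(N-1)^m\binom{K-1}{m}=N^{K-1}=L .
\]

\textbf{Step 1:} The user draws, uniformly at random, a linear isomorphism
\[
G=(G_s)_{s\in\T}:\ \F^L\to\bigoplus_{s\in\T}\Lambda^{|s|}U .
\]

\textbf{Step 2:} For each node $s$, the user defines $P_s:\F^L\to\Lambda^{|s|}$ by
\[
P_s(x)=G_s(x)+\vy\wedge G_{s'}(x).
\]
The query to server $n$ is $Q_n=(P_s)_{s\in\T_n}$, written as matrices in the standard bases.

\textbf{Step 3:} For each $s\in\T_n$, server $n$ returns the standard coordinates of
\[
B_s=\sum_{k=1}^K\ve_k\wedge P_s(W_k)\in\Lambda^{|s|+1}.
\]

\subsection{Proof of correctness}

Put $Z_s=\sum_k\vu_k\wedge G_s(W_k)\in\Lambda^{|s|+1}U$. By \eqref{eq:ek} and the rules for the wedge product,
\begin{align*}
B_s&=\sum_{k=1}^K(v_k\vy+\vu_k)\wedge\big(G_s(W_k)+\vy\wedge G_{s'}(W_k)\big)\\
&=Z_s+\vy\wedge\big(G_s(M)-Z_{s'}\big).
\end{align*}
Since \eqref{eq:split} is injective, $B_s$ determines both $Z_s$ and $G_s(M)-Z_{s'}$. The user obtains $Z_{s'}$ in the same way from the parent's answer, and so learns $G_s(M)$ for every $s$. The queries determine $G$, again by \eqref{eq:split}, and inverting $G$ gives $M$. The download is always
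\[
D=\sum_{m=0}^{K-1}(N-1)^m\binom K{m+1}=\frac{N^K-1}{N-1},
\]
so $L/D=C_{N,K}$.

\subsection{Proof of privacy}

The query $Q_n$ is a linear map from $\F^L$ to $E_n=\bigoplus_{s\in\T_n}\Lambda^{|s|}$, and the space $E_n$ does not depend on $\vv$. The nodes of $\T_n$ and their parents are all distinct, because no such parent belongs to server $n$ and no node has two children in $\T_n$. Different maps $P_s$ in $Q_n$ therefore use disjoint components of $G$. Since $G$ and \eqref{eq:split} are surjective, so is $Q_n$.

For any fixed invertible linear map $S$ of $\F^L$, the map $GS$ has the same distribution as $G$. Hence $Q_nS$ has the same distribution as $Q_n$. Any two linear surjections $\F^L\to E_n$ differ by such an $S$. So $Q_n$ is uniform on the set of these surjections, whatever $\vv$ is. Together with Section~\ref{sec:converse}, this proves Theorem~\ref{thm:general}. \hfill$\square$

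\end{document}
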